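# Attainable Accuracy of Constrained Optimization With a One-Sided Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvurechensky's inexact oracle returns the value of a function up to an error $\delta$, together with a quadratic of curvature $L$ that bounds the function from above on the feasible set, again up to $\delta$. It gives no lower model. We ask how accurately a problem can be solved from this information, and we show that the answer depends on the Minkowski asymmetry $a$ of the feasible set. Let $D$ be the diameter of the set and $\Lambda=LD^2$. For convex objectives, the optimal dimension-free error is of order
$$\sqrt{\Lambda\delta}+\Lambda^{1/3}(a\delta)^{2/3}+a\delta .$$
Strong convexity improves only the first term. For smooth non-convex objectives, the optimal violation of the first-order necessary condition is of order $\sqrt{a\Lambda\delta}+a\delta$. The lower bounds hold for randomized methods with superpolynomially many queries. For affine objectives, we also characterize the attainable accuracy on every individual convex body, using a multi-point version of asymmetry.

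## Introduction

We consider the composite problem
$$\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\tag{1}$$
where $X$ is a convex body and $h$ is a known continuous convex function. The function $f$ is available through the inexact oracle of Dvurechensky [9], which supplies an approximate value and an approximate upper quadratic bound on $X$. The convergence theorem in [9] bounds a gradient mapping computed from the oracle's answers. To pass from this quantity to a property of $f$, that paper additionally assumes that the answers approximate $\nabla f$ in norm. Our question is what can be guaranteed about problem (1) from the definition of the oracle alone.

For two-sided oracles, this is well understood. The oracle of Devolder, Glineur and Nesterov [8] also provides an affine lower bound. With it, the gradient method reaches accuracy $O(\delta)$ on any feasible set, while fast methods accumulate errors. With the approximate gradients of d'Aspremont [5], errors do not accumulate. At the other extreme, if only approximate values are available, the error attainable with polynomially many queries grows with the dimension [16, 17].

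The oracle of [9] lies between these extremes. Its later generalization in [14] is also analyzed, in the non-convex case, through a residual built from the answers. It is known that gradient mappings can mislead because of the prox-function [7, 18]. The obstruction studied here is different, since it affects every method. We know of no earlier result that determines the attainable accuracy for this oracle.

Let $D$ be the diameter of $X$, let $a$ be its Minkowski asymmetry, and put
$$\Lambda=LD^2,\qquad E_\mu=\min\Big\{\sqrt{\Lambda\delta},\ \frac{L\delta}{\mu}\Big\}+\Lambda^{1/3}(a\delta)^{2/3}+a\delta,\qquad E_{\rm st}=\sqrt{a\Lambda\delta}+a\delta ,$$
with $L\delta/0=+\infty$. We prove the following.

1. For $\mu$-strongly convex $f$, including the convex case $\mu=0$, the error $O(E_\mu)$ in the objective is attainable in any norm. For $\mu=0$ it is attainable at the accelerated rate in the Euclidean setup (Theorem 2.1 and Corollary 2.1).
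2. For smooth non-convex $f$, the necessary optimality condition can be satisfied up to $O(E_{\rm st})$ (Theorem 2.2).
3. Both bounds are optimal up to absolute constants, for all $L,D,\delta>0$, $a\ge1$ and $0\le\mu\le L/2$ (Theorem 3.1). In particular, an error of order $\Lambda^{1/3}\delta^{2/3}$ can be unavoidable for a function of condition number 2 on a centrally symmetric set.
4. For affine $f$ and $L=0$, we determine the attainable accuracy on every convex body, up to absolute constants, an additive $O(\delta)$, and a polynomial change in the number of queries (Theorem 4.1). We also give a bound in terms of self-concordant barriers, which is nearly sharp for non-convex problems on the spectrahedron (Theorem 4.2 and Corollary 4.1).

Section 1 relates the oracle to asymmetry. Section 2 contains the methods, Section 3 the lower bounds, and Section 4 the results for individual sets.

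**Notation.** The set $X$ is compact and convex, with non-empty interior in an $n$-dimensional space with norm $\|\cdot\|$. Its diameter is at most $D$. The function $f$ is continuous, and $\psi^*=\min_X\psi$. We call a function $L$-smooth if its gradient is $L$-Lipschitz. For differentiable $f$, the violation of the necessary optimality condition considered in [9] is
$$\operatorname{Gap}(x)=\max_{u\in X}\{\langle\nabla f(x),x-u\rangle+h(x)-h(u)\}.$$
If $f$ is convex, then $\operatorname{Gap}(x)\ge\psi(x)-\psi^*$. The constants $c,C>0$ and those hidden in $O(\cdot)$ are absolute. We count only oracle calls.

## 1 Inexact Oracle and Asymmetry of the Feasible Set

**Definition 1.1** ([9]). A pair $(\tilde f,g)$ is an *admissible answer* for $f$ at $x\in X$ if
$$|f(x)-\tilde f|\le\delta,\qquad f(y)\le\tilde f+\langle g,y-x\rangle+\frac L2\|y-x\|^2+\delta\quad\forall y\in X .$$
An *oracle* assigns an admissible answer to every $x\in X$.

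Here $\delta>0$ is the sum of the controlled and uncontrolled errors of [9], and the linear term has the sign used in the proofs there. Our lower bounds use only the uncontrolled error. Every admissible answer satisfies
$$f(y)\le f(x)+\langle g,y-x\rangle+\frac L2\|y-x\|^2+2\delta\qquad\forall y\in X.\tag{2}$$

### 1.1 Function Given by a Minimization Subproblem

Let $f(x)=\min_u\varphi(x,u)$, where each $\varphi(\cdot,u)$ is $L$-smooth. If $\varphi(x,u_x)\le f(x)+\delta$, then $(\varphi(x,u_x),\nabla_x\varphi(x,u_x))$ is admissible, because $f\le\varphi(\cdot,u_x)$. This is a typical situation in which an upper model is available and a lower model is not.

### 1.2 Misleading Answers on the Boundary

Let $X=[0,1]$, $f(x)=-x$ and $h=0$. At $x=0$ the answer $(0,0)$ is admissible even for $\delta=0$. The resulting gradient mapping vanishes, although $x=0$ maximizes $f$.

The reason is that (2) prevents the oracle from overstating the slope in a direction $w$ only if the opposite direction $-w$ is feasible. So we need query points at which all directions can be reversed.

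### 1.3 Answers at Shifted Points

**Definition 1.2.** The set $X$ has *asymmetry at most $a$* about $\bar x\in X$ if $\bar x-X\subseteq a(X-\bar x)$. The Minkowski asymmetry is the least such $a$ over all $\bar x$.

The Minkowski asymmetry lies in $[1,n]$. It equals $1$ for centrally symmetric sets and $n$ for simplices; see [4]. Fix $a$ and $\bar x$ as in the definition and put $A=a+1$, so that $X-X\subseteq A(X-\bar x)$. For $\tau\in(0,1]$, define
$$Tx=(1-\tau)x+\tau\bar x .$$

**Lemma 1.1.** *Let $x\in X$, and let $g$ be returned at $z=Tx$. For all $w\in X-X$ and $0<\lambda\le\tau/A$, we have $z-\lambda w\in X$ and*
$$\langle g,w\rangle\le\frac{f(z)-f(z-\lambda w)}{\lambda}+\frac{\lambda L}{2}\|w\|^2+\frac{2\delta}{\lambda}.\tag{3}$$

*Proof.* The point $\bar x-(\lambda/\tau)w$ lies in $X$. Hence so does $z-\lambda w=(1-\tau)x+\tau(\bar x-(\lambda/\tau)w)$. Apply (2) at $z$ with $y=z-\lambda w$. ∎

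## 2 Gradient Methods With Shifted Queries

Shrinking the feasible set is standard in bandit optimization [10], and gradients at shifted points are one of the examples in [8]. For convex $f$, our method queries the shrunken set $TX$ and returns a point of the original set. In effect, it minimizes
$$\Phi=F+h,\qquad F(x)=\frac{f(Tx)}{1-\tau},\qquad \tau=\min\Big\{\frac12,\Big(\frac{A\delta}{\Lambda}\Big)^{1/3}\Big\}.\tag{4}$$

Let $V[v](u)$ be the Bregman divergence of a prox-function that is $1$-strongly convex on $X$, as in [9]. The iteration below is the Auslender–Teboulle scheme [3], apart from the location of the query.

> **Algorithm 1.** Input: a starting point $y_0=v_0$ at which $V[v_0]$ is defined, and sequences $\alpha_k\in(0,1]$, $M_k\ge\alpha_kL$. For $k=0,\dots,N-1$:
>
> 1. Set $x_k=(1-\alpha_k)y_k+\alpha_kv_k$. Query the oracle at $Tx_k$ and obtain $g_k$.
> 2. Set $v_{k+1}=\arg\min_{u\in X}\{\langle g_k,u\rangle+h(u)+M_kV[v_k](u)\}$.
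> 3. Set $y_{k+1}=(1-\alpha_k)y_k+\alpha_kv_{k+1}$.

We first show that replacing $\psi$ by $\Phi$ has a cost of second order in $\tau$, however large the slope of $f$ is.

**Lemma 2.1.** *If $f$ is convex and has an oracle, then for all $y\in X$,*
$$\psi(y)-\psi^*\le2\big(\Phi(y)-\min_X\Phi\big)+2\Lambda\tau^2+8\delta .$$

*Proof.* Let $u$ minimize $\psi$, and put $p=(y+u)/2$ and $y'=(1-2\tau)y+2\tau\bar x\in X$. The point $Ty$ is the midpoint of $y$ and $y'$. Applying (2) at $Ty$ to both points gives
$$f(y)+f(y')\le2f(Ty)+\Lambda\tau^2+4\delta .$$
Since $2Tp=(1-\tau)u+\tau y+y'$, convexity gives
$$2f(Tp)\le(1-\tau)f(u)+\tau f(y)+f(y').$$
Add these inequalities and divide by $1-\tau\ge1/2$. This yields
$$f(y)-f(u)\le2(F(y)-F(p))+2\Lambda\tau^2+8\delta .$$
Finally, $h(y)-h(u)\le2(h(y)-h(p))$. ∎

Next we recover a lower model. Its error is proportional to the length of the step, which will prevent it from accumulating.

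**Lemma 2.2.** *Let $f$ be $\mu$-strongly convex, $\mu\ge0$, and let $g$ be returned at $Tx$. Put*
$$\eta_0=\frac{2A\delta}{\tau}+2\sqrt{\Lambda\delta},\qquad \eta_1=\frac{2A\delta}{\tau}+4\min\Big\{\sqrt{\Lambda\delta},\frac{L\delta}{\mu}\Big\}.$$
*Then, for all $u\in X$,*
$$-\eta_1\le F(u)-F(x)-\langle g,u-x\rangle\le\frac L2\|u-x\|^2+4\delta.\tag{5}$$
*If $u-x\in\alpha(X-X)$ with $\alpha\in(0,1]$, the lower bound can be replaced by $-\alpha\eta_0$.*

*Proof.* The upper bound follows from (2), since $Tu-Tx=(1-\tau)(u-x)$.

Let $u=x+\alpha w$ with $w\in X-X$, let $z=Tx$, and let $0<\lambda\le\tau/A$. The point $z$ lies between $z-\lambda w$ and $Tu=z+(1-\tau)\alpha w$. By strong convexity,
$$\frac{f(z)-f(z-\lambda w)}{\lambda}\le\frac{F(u)-F(x)}{\alpha}-\frac\mu2\big((1-\tau)\alpha+\lambda\big)\|w\|^2 .$$
Together with (3), this gives
$$F(u)-F(x)-\langle g,u-x\rangle\ge-\alpha\Big[\frac{2\delta}{\lambda}+\frac12\Big(\lambda L-\frac{\mu\alpha}{2}\Big)\|w\|^2\Big].$$
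For $\lambda=\min\{\tau/A,2\sqrt{\delta/\Lambda}\}$, the bracket is at most $\eta_0$. If $\mu>0$, we may also take $\alpha=1$ and $\lambda=\min\{\tau/A,\mu/(2L)\}$. Then the bracket is at most $2A\delta/\tau+4L\delta/\mu$. ∎

**Theorem 2.1.** *Let $f$ be $\mu$-strongly convex, $\mu\ge0$, and equipped with an oracle. Put $\Theta=\max_{u\in X}V[v_0](u)$.*

*(a) For $\alpha_k=1$ and $M_k=L$, the point $\hat y=\frac1N\sum_{k=1}^Ny_k$ satisfies*
$$\psi(\hat y)-\psi^*\le\frac{2L\Theta}{N}+O(E_\mu).$$

*(b) For $\alpha_k=\frac2{k+2}$ and $M_k=\frac{2L}{k+1}$,*
$$\psi(y_N)-\psi^*\le\frac{8L\Theta}{N^2}+8N\delta+O(E_0).$$

*Proof.* Let $u$ minimize $\Phi$. Write $e_k=\Phi(y_k)-\Phi(u)$, $V_k=V[v_k](u)$ and
$$\ell_k(y)=F(x_k)+\langle g_k,y-x_k\rangle+h(y).$$
We have $y_{k+1}-x_k=\alpha_k(v_{k+1}-v_k)$. Using (5) and the convexity of $\ell_k$, and then the optimality of $v_{k+1}$ in step 2, we obtain
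$$\begin{aligned}\Phi(y_{k+1})&\le(1-\alpha_k)\ell_k(y_k)+\alpha_k\big(\ell_k(v_{k+1})+M_kV[v_k](v_{k+1})\big)+4\delta\\&\le(1-\alpha_k)\ell_k(y_k)+\alpha_k\ell_k(u)+\alpha_kM_k(V_k-V_{k+1})+4\delta .\end{aligned}$$

In case (a), we use $\ell_k(u)\le\Phi(u)+\eta_1$. Summation and the convexity of $\Phi$ give
$$\Phi(\hat y)-\Phi(u)\le L\Theta/N+\eta_1+4\delta .$$

In case (b), note that $y_k-x_k=\alpha_k(y_k-v_k)$. Lemma 2.2 gives $\ell_k(y_k)\le\Phi(y_k)+\alpha_k\eta_0$ and $\ell_k(u)\le\Phi(u)+\eta_0$. Hence
$$e_{k+1}\le(1-\alpha_k)e_k+\alpha_kM_k(V_k-V_{k+1})+2\alpha_k\eta_0+4\delta .$$
Multiply by $(k+1)(k+2)$ and sum over $k<N$:
$$N(N+1)e_N\le4L\Theta+2N(N+1)\eta_0+\tfrac43N(N+1)(N+2)\delta .$$
Thus $e_N\le4L\Theta/N^2+2\eta_0+4N\delta$.

In both cases, apply Lemma 2.1. By (4) and $A\le2a$, both $A\delta/\tau$ and $\Lambda\tau^2$ are $O(\Lambda^{1/3}(a\delta)^{2/3}+a\delta)$. ∎

**Corollary 2.1.** *In the Euclidean setup, for convex $f$ and every $N\ge1$, at most $N$ queries suffice for the error $O(\Lambda/N^2+E_0)$.*

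*Proof.* Here $\Theta\le D^2/2$. Use part (b) with $\min\{N,N_0\}$ iterations, where $N_0=\lceil(\Lambda/\delta)^{1/4}\rceil$. We have $\Lambda/N_0^2\le\sqrt{\Lambda\delta}$ and $N_0\delta\le2\delta+\sqrt{\Lambda\delta}$. ∎

For non-convex $f$, we combine Lemma 1.1 with the conditional gradient method, whose exact version is analyzed in [13]. Now take $\tau=\min\{1,\sqrt{A\delta/\Lambda}\}$. With $g_k$ returned at $Tx_k$, set
$$s_k\in\arg\min_{u\in X}\{\langle g_k,u\rangle+h(u)\},\qquad x_{k+1}=x_k+\frac{s_k-x_k}{\sqrt N},$$
and put $G_k=\langle g_k,x_k-s_k\rangle+h(x_k)-h(s_k)$.

**Theorem 2.2.** *Let $f$ be $L$-smooth and equipped with an oracle. If $K$ minimizes $G_k$ over $0\le k<N$, then*
$$\operatorname{Gap}(x_K)\le\frac{\psi(x_0)-\psi^*+\Lambda/2}{\sqrt N}+8\max\{\sqrt{A\Lambda\delta},\,A\delta\}.$$

*Proof.* Apply (3) with $\lambda=\tau/A$. By smoothness, for all $w\in X-X$,
$$\langle g_k-\nabla f(x_k),w\rangle\le\Lambda\tau+\Lambda\lambda+\frac{2\delta}{\lambda}\le2\Lambda\tau+\frac{2A\delta}{\tau}\le\eta:=4\max\{\sqrt{A\Lambda\delta},A\delta\}.$$
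Since $X-X$ is symmetric, the same bound holds in absolute value. Therefore $\operatorname{Gap}(x_k)\le G_k+\eta$, and
$$\psi(x_{k+1})\le\psi(x_k)-\frac{G_k-\eta}{\sqrt N}+\frac{\Lambda}{2N}.$$
Summing over $k<N$ proves the claim. ∎

## 3 Lower Bounds

In this section $h=0$. A method may be adaptive and randomized. It knows $X$ and all parameters, makes at most $N$ queries in $X$, and returns any point $\hat x\in X$.

**Theorem 3.1.** *Let $L,D,\delta>0$, $a\ge1$, $0\le\mu\le L/2$ and $N\ge1$. For each statement below, there is a convex body $X$ for which it holds, with diameter at most $D$ and asymmetry at most $a$, in a Euclidean space of dimension*
$$n\le C(a+\Lambda/\delta)^2\ln^2(N+1).$$

*(a) For every method, there is an $L$-smooth, $\mu$-strongly convex $f$ with an oracle such that $\mathbb E f(\hat x)-\min_Xf\ge cE_\mu$.*

*(b) For every method, there is an $L$-smooth convex $f$ with an oracle such that $\mathbb E\operatorname{Gap}(\hat x)\ge cE_{\rm st}$.*

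As in the lower bounds for noisy values [16, 17], we hide a random direction. Here the hidden function must also stay below the reported model on all of $X$. In the next lemma, "error" means either of the two criteria.

**Lemma 3.1.** *Let $f_\xi$ be a random $L$-smooth function, $Z_\xi\subseteq X$ a random set, and $f_0$ a fixed $L$-smooth function. Suppose that:*

1. *the answer $(f_0(x),\nabla f_0(x))$ is admissible for $f_\xi$ at every $x\in Z_\xi$;*
2. *$\mathbb P(x\notin Z_\xi)\le\frac1{2(N+1)}$ for every $x\in X$;*
3. *every point of $Z_\xi$ has error at least $e$ for $f_\xi$.*

*Then every method has expected error at least $e/2$ for some $f_\xi$ with some oracle. Condition 1 holds whenever*
$$f_\xi\le f_0+\delta\ \text{ on }X,\qquad f_\xi\ge f_0-\delta\ \text{ on }Z_\xi.\tag{6}$$

*Proof.* Let the oracle return $(f_0,\nabla f_0)$ on $Z_\xi$ and $(f_\xi,\nabla f_\xi)$ elsewhere. Fix the random bits of the method and run it with the exact oracle of $f_0$. Its queries and output do not depend on $\xi$, so they all lie in $Z_\xi$ with probability at least $1/2$. On this event, the run on $f_\xi$ is the same. Averaging over the bits and then choosing $\xi$ proves the first claim. The second follows from the smoothness of $f_0$. ∎

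Consider the spectrahedron $S_k=\{P\succeq0:\operatorname{tr}P\le1\}$ of symmetric $k\times k$ matrices, with the Frobenius norm. For $\xi$ uniform on the unit sphere of $\mathbb R^k$,
$$\mathbb P(\xi^\top P\xi>\rho)\le\sqrt2\,e^{-k\rho/4}\qquad\forall P\in S_k,\ \rho>0.\tag{7}$$
Indeed, the even moments of $\sqrt k\,\xi_1$ do not exceed the Gaussian ones, so $\mathbb Ee^{k\xi_1^2/4}\le\sqrt2$. The spectral decomposition of $P$ and Jensen's inequality give $\mathbb Ee^{k\xi^\top P\xi/4}\le\sqrt2$. Markov's inequality then gives (7).

Our hard set has the very asymmetric set $S_k$ as a face, while its own asymmetry is prescribed. For $0<r\le1/2$, let
$$X_r=\operatorname{conv}\Big(rS_k\times\{0\},\ -\frac raS_k\times\{1\}\Big).$$
We write its points as $x=(W,t)$ and put $\omega=\omega(x)=\xi^\top W\xi$.

**Lemma 3.2.** *The set $X_r$ has diameter at most $2$ and asymmetry at most $a$. Every $x\in X_r$ satisfies $\omega\ge-rt/a$ and $\mathbb P(\omega>r\rho)\le\sqrt2e^{-k\rho/4}$.*

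*Proof.* Every point has $W=r(1-t)P-rtQ/a$ with $P,Q\in S_k$ and $t\in[0,1]$. Together with (7), this gives the claims on the diameter and on $\omega$.

Let $\bar x=(0,\frac a{a+1})$. The affine map $x\mapsto\bar x-(x-\bar x)/a$ sends $(rP,0)$ to $(-rP/a,1)\in X_r$. It sends $(-rQ/a,1)$ to
$$\Big(\frac{rQ}{a^2},1-\frac1a\Big)=\frac1a\Big(\frac{rQ}a,0\Big)+\Big(1-\frac1a\Big)(0,1)\in X_r .$$
So it maps $X_r$ into itself. ∎

*Proof of Theorem 3.1.* After rescaling $x$ and $f$, we may assume $D=2$ and $L=4$. Then $\Lambda=16$ and $\mu\le2$. Put
$$\rho=\frac18\min\Big\{\delta,\frac1a\Big\},\qquad k=\Big\lceil\frac4\rho\ln(3N+3)\Big\rceil .$$
All sets below have dimension at most $k^2$, which gives the stated bound on $n$.

On $X_r$, we use $Z_\xi=\{x:\omega\le r\rho\}$ and the comparison point $x_\xi=(r\xi\xi^\top,0)$. Condition 2 of Lemma 3.1 holds by Lemma 3.2. It suffices to obtain each term of $E_\mu$ and $E_{\rm st}$ separately, and then use the construction for the largest one.

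**The term $a\delta$.** Take $X=X_r$ with $r=\frac12\min\{1,\sqrt\delta\}$, and let
$$f_0=\frac\mu2\|x\|^2,\qquad f_\xi=f_0-\frac{a\delta}{r}\,\omega .$$
Then $f_\xi-f_0\le\delta t\le\delta$ on $X$, and $f_\xi-f_0\ge-\delta/8$ on $Z_\xi$. Thus (6) holds, and $f_\xi\ge-\delta/8$ on $Z_\xi$. Since $f_\xi(x_\xi)\le\delta/4-a\delta$, every point of $Z_\xi$ has error at least $a\delta/2$ in both criteria.

If $a\delta>1/4$, then $E_\mu$ and $E_{\rm st}$ are $O(a\delta)$, and the proof is complete. From now on, assume $a\delta\le1/4$.

**A family for the two mixed terms.** For $\tau\in(0,1]$, define on $X_r$
$$f_\xi=\frac12(\tau-t-\omega)_+^2+t+\frac\mu2\|x\|^2,\qquad f_0=\frac12(\tau-t)_+^2+t+\frac\mu2\|x\|^2 .$$
These functions are $\mu$-strongly convex and $(2+\mu)$-smooth. The function $s\mapsto\frac12s_+^2$ is convex and non-decreasing. Using $\omega\ge-rt/a$ and $r/a\le1/2$, we get
$$-\tau\omega_+\le f_\xi-f_0\le\frac{rt}{a}\Big(\tau-\frac t2\Big)_+\le\frac{r\tau^2}{2a}.\tag{8}$$
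On $Z_\xi$ we have $\tau\omega_+\le\rho\le\delta$. So (6) holds as soon as $r\tau^2\le2a\delta$.

**The term $\Lambda^{1/3}(a\delta)^{2/3}$.** Choose $\tau=(a\delta)^{1/3}$ and $r=\tau/3$. Then $r\tau^2\le2a\delta$. Since $\tau\le1$, we have $f_0\ge\tau^2/2$ on $X$. By (8), $f_\xi\ge\tau^2/2-\tau^2/24$ on $Z_\xi$. On the other hand,
$$f_\xi(x_\xi)\le\frac12(\tau-r)^2+r^2=\frac{\tau^2}{3}.$$
The error in the objective on $Z_\xi$ is therefore at least $\tau^2/8=(a\delta)^{2/3}/8$.

**The term $\sqrt{a\Lambda\delta}$.** Use the same family with $\mu=0$, $r=1/2$ and $\tau=\sqrt{a\delta}\le1/2$. Again $r\tau^2\le2a\delta$. Let $x\in Z_\xi$ and $s=(\tau-t-\omega)_+$. We have $s\le\tau\le1/2$, because $\omega\ge-t$. Also $\omega\le\rho/2\le\tau/2\le1/4$. Hence
$$\operatorname{Gap}(x)\ge\langle\nabla f_\xi(x),x-x_\xi\rangle=(1-s)t+s\Big(\frac12-\omega\Big)\ge\frac{t+s}{4}\ge\frac{\tau-\omega}{4}\ge\frac{\sqrt{a\delta}}{8}.$$

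**The term $\min\{\sqrt{\Lambda\delta},L\delta/\mu\}$.** Let $X$ be the unit ball of $\mathbb R^{k^2}$, and let $\xi$ be uniform on its boundary. Put
$$f_0=\frac\mu2\|x\|^2,\qquad f_\xi=f_0-\sqrt\delta\,\langle\xi,x\rangle,\qquad Z_\xi=\{x:|\langle\xi,x\rangle|\le\rho\}.$$
Condition 2 follows from (7) in dimension $k^2$, with $P=xx^\top$ and threshold $\rho^2$, since $k\rho\ge1$.

For $x\in Z_\xi$ we have $|f_\xi(x)-f_0(x)|\le\delta/8$. Moreover, $\sqrt\delta\|y-x\|\le\|y-x\|^2+\delta/4$. Therefore
$$f_\xi(y)\le f_0(x)+\langle\nabla f_0(x),y-x\rangle+\Big(\frac\mu2+1\Big)\|y-x\|^2+\frac{3\delta}{8},$$
and condition 1 holds. At the point $\min\{1,\sqrt\delta/\mu\}\,\xi$, the value of $f_\xi$ is at most $-\frac12\min\{\sqrt\delta,\delta/\mu\}\le-\delta/4$. On $Z_\xi$ it is at least $-\delta/8$. So the error on $Z_\xi$ is at least $\frac14\min\{\sqrt\delta,\delta/\mu\}$.

Lemma 3.1 now applies in each case. ∎

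We add three remarks. First, some restriction on $N$ is necessary, since exhaustive search over values reaches any objective error above $2\delta$. For fixed $a$ and $\Lambda/\delta$, the theorem allows $N$ to be exponential in $\sqrt n$.

Second, for $\delta\le\Lambda$ the convex case has three regimes. The term $\sqrt{\Lambda\delta}$ dominates for $a\le(\Lambda/\delta)^{1/4}$, the term $a\delta$ dominates for $a\ge\Lambda/\delta$, and the term with exponent $2/3$ dominates in between.

Third, the classical lower bound $c\Lambda/N^2$ holds in high dimension even for exact gradients [15]. Together with Theorem 3.1, it shows that Corollary 2.1 is optimal for deterministic methods simultaneously in $N$, $\Lambda$, $\delta$ and $a$.

## 4 Accuracy on Individual Feasible Sets

Theorem 3.1 concerns the worst set of a given asymmetry. On a particular set, several query points may do better than one center. On a simplex, for example, the values at the vertices determine an affine function up to $\delta$. The following quantity measures this effect.

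**Definition 4.1.** Let $A_m(X)$ be the least $A$ such that
$$X-X\subseteq A\big(X-\operatorname{conv}\{p_1,\dots,p_m\}\big)$$
for some $p_1,\dots,p_m\in X$.

Thus $A_1(X)$ is the Minkowski asymmetry plus one. Let $\mathcal L$ be the compact set of affine functions $\ell$ with $\min_X\ell=0$ and $\max_X\ell=1$. Comparing support functions gives
$$\frac1{A_m(X)}=\max_{p_1,\dots,p_m\in X}\ \min_{\ell\in\mathcal L}\ \max_i\ell(p_i).\tag{9}$$

**Theorem 4.1.** *Consider affine functions $f$ and oracles with $L=0$ on an arbitrary convex body $X\subset\mathbb R^n$.*

*(a) For every $m\ge1$, a deterministic method with $m+\lceil m\log_2(2m)\rceil$ queries solves (1) with error at most $20A_m(X)\delta$.*

*(b) For $h=0$, every randomized method with $N$ queries has expected error at least $\frac12(A_M(X)-2)\delta$ on some instance, where $M=\lceil CnN\ln(N+1)\rceil$.*

*Proof.* (a) Query points $p_1,\dots,p_m$ that attain the maximum in (9), and let $\tilde f_i$ be the returned values. We use multiplicative weights [2] to find an affine upper bound that is accurate at all these points at once.

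Start with weights $w_i=1$ and perform $J=\lceil m\log_2(2m)\rceil$ rounds. In round $j$, put
$$\pi_i=\frac{w_i}{2\sum_lw_l}+\frac1{2m}$$
and query $x=\sum_i\pi_ip_i$. The function $U_j(y)=\tilde f+\delta+\langle g,y-x\rangle$ satisfies $U_j\ge f$ on $X$ and $U_j(x)\le f(x)+2\delta$. Hence the known numbers $r_{ji}=U_j(p_i)-\tilde f_i+\delta$ satisfy
$$r_{ji}\ge U_j(p_i)-f(p_i)\ge0,\qquad\sum_i\pi_ir_{ji}\le4\delta .$$
In particular, $r_{ji}\le8m\delta$. Multiply $w_i$ by $1+r_{ji}/(8m\delta)$.

In each round, the total weight grows by a factor of at most $1+1/m$. Since $1+s\ge2^s$ on $[0,1]$, we obtain, for every $i$,
$$\frac1J\sum_jr_{ji}\le\frac{8m\delta}{J}\Big(\log_2m+\frac{J}{m\ln2}\Big)\le20\delta .$$
Let $U=\frac1J\sum_jU_j$. The affine function $U-f$ is non-negative on $X$ and at most $20\delta$ at every $p_i$. By (9), its oscillation on $X$ is at most $20A_m(X)\delta$. So any minimizer of $U+h$ has the required accuracy.

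(b) Put $A=A_M(X)$ and $\varepsilon=\frac1{2(N+1)}$. We use the $\varepsilon$-net theorem [6, 12] in the following form. For every probability measure on $X$, there are $O(n\varepsilon^{-1}\ln\varepsilon^{-1})$ points of $X$ that meet every open half-space of measure at least $\varepsilon$. Choose $C$ so that $M$ points suffice.

Consider the zero-sum game on $X\times\mathcal L$ with the continuous payoff $\min\{1,(A\ell(x)-1)_+\}$, which the player choosing $x$ maximizes. Suppose its value in mixed strategies is at least $\varepsilon$. Then some measure on $X$ gives mass at least $\varepsilon$ to every set $\{\ell>1/A\}$, $\ell\in\mathcal L$. An $\varepsilon$-net satisfies $\max_i\ell(p_i)>1/A$ for all $\ell\in\mathcal L$. Since $\mathcal L$ is compact, this contradicts (9).

By the minimax theorem, there is therefore a random $\ell\in\mathcal L$ with $\mathbb P(\ell(x)>2/A)\le\varepsilon$ for every $x\in X$. Take
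$$f_\ell=\delta-A\delta\,\ell,\qquad f_0=0,\qquad Z_\ell=\{x\in X:\ell(x)\le2/A\}.$$
Condition (6) holds, and the error on $Z_\ell$ is at least $(A-2)\delta$. Apply Lemma 3.1. ∎

For non-affine objectives, the two mixed terms disappear when $X$ has a self-concordant barrier with parameter $O(a)$. Dikin ellipsoids are used for exploration in [1], and barrier methods for non-convex stationarity in [11]. Here the barrier keeps the relevant directions reversible.

**Theorem 4.2.** *Let $B$ be a $\vartheta$-self-concordant barrier for $X$, with minimizer $x_0$, and let $f$ have an oracle. There is a method that makes at most $1+(\psi(x_0)-\psi^*)/\delta$ queries and returns a point with error at most*
$$111\,\vartheta\delta+7\sqrt{\Lambda\delta}.$$
*This holds for the error $\psi-\psi^*$ if $f$ is convex, and for $\operatorname{Gap}$ if $f$ is $L$-smooth.*

*Proof.* Put $\beta=26\delta$ and start at $x_0$. At the current point $x$, obtain $g$ and minimize
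$$Q(y)=\langle g,y-x\rangle+\frac L2\|y-x\|^2+h(y)-h(x)+\beta(B(y)-B(x)).$$
If $\min Q\le-3\delta$, move to the minimizer. Otherwise return $x$. By (2), each move decreases $\psi+\beta B$ by at least $\delta$. Since $B\ge B(x_0)$, this gives the bound on the number of queries.

Let $e$ be the error at $x$, attained by comparison with $u\in X$. Put $w=u-x$ and $r=\langle\nabla^2B(x)w,w\rangle^{1/2}$. We use the following standard properties [15, Sections 4.1–4.2]. If $0\le\lambda r\le1/2$, then $x\pm\lambda w\in\operatorname{int}X$ and
$$B(x+\lambda w)\le B(x)+\lambda\langle\nabla B(x),w\rangle+\lambda^2r^2 .$$
At $y=x+w/2$, we have
$$\langle\nabla B(y)-\nabla B(x),w\rangle\ge\frac{r^2}{2+r}\ge r-2,\qquad\langle\nabla B(y),u-y\rangle\le\vartheta .$$
Since $\vartheta\ge1$, these give $\langle\nabla B(x),w\rangle\le4\vartheta-r$. Consequently,
$$B(x+\lambda w)-B(x)\le4\vartheta\lambda-\lambda r/2 .$$

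Take $\lambda=\min\{\lambda_0,\frac1{2r}\}$, where $\lambda_0=\min\{1,\sqrt{\delta/\Lambda}\}$. By (2),
$$\lambda\langle g,w\rangle\le f(x)-f(x-\lambda w)+\Lambda\lambda^2/2+2\delta .$$
In the convex case, $f(x)-f(x-\lambda w)\le\lambda(f(u)-f(x))$. In the smooth case, $f(x)-f(x-\lambda w)\le\lambda\langle\nabla f(x),w\rangle+\Lambda\lambda^2/2$. Using the convexity of $h$ and $\Lambda\lambda^2\le\delta$, we get in both cases
$$Q(x+\lambda w)\le\tfrac72\delta-\lambda(e-4\vartheta\beta)-\beta\lambda r/2 .$$
If $e\ge4\vartheta\beta+\frac{13\delta}{2\lambda_0}$, the right-hand side is at most $-3\delta$ for either value of $\lambda$, and the method does not stop. So at the returned point, $e\le104\vartheta\delta+\frac{13}{2}\max\{\delta,\sqrt{\Lambda\delta}\}$. ∎

**Corollary 4.1.** *Let $X=S_k$ with $k\ge2$, let $D$ be its diameter, and let $\delta\le\Lambda$. For $L$-smooth $f$, the method of Theorem 4.2 attains $\operatorname{Gap}=O(\sqrt{\Lambda\delta}+k\delta)$. Every method with $N$ queries has, on some such instance,*
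$$\mathbb E\operatorname{Gap}(\hat x)\ge c\Big(\sqrt{\Lambda\delta}+\frac{k\delta}{\ln(kN)}\Big).$$

*Proof.* The barrier $-\ln\det P-\ln(1-\operatorname{tr}P)$ has parameter $k+1$. This gives the upper bound.

By (7), for any $m$ points of $S_k$ there is a function $\ell(P)=\xi^\top P\xi$ that is at most $4\ln(2m)/k$ at all of them. By (9), $A_m(S_k)\ge k/(4\ln(2m))$. Theorem 4.1(b) then gives the lower bound $ck\delta/\ln(kN)-\delta$.

Next, let $s$ be a linear functional of norm one whose range on $X$ has length $D$. Let
$$f(x)=\delta\cos\big(\sqrt{L/\delta}\,\langle s,x\rangle+\phi\big),$$
with $\phi$ uniform on $[0,2\pi]$. This function is $L$-smooth, and the answer $(0,0)$ is admissible everywhere. With this oracle, $\hat x$ is independent of $\phi$. Some $u\in X$ has $|\langle s,\hat x-u\rangle|\ge D/2$, so $\mathbb E\operatorname{Gap}(\hat x)\ge\sqrt{\Lambda\delta}/(2\pi)$.

Since $\delta\le\sqrt{\Lambda\delta}$, the larger of the two lower bounds has the stated order. ∎

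## Conclusion

An inexact upper model gives reliable information about a descent direction only where that direction can be reversed inside the feasible set. We showed that this leads to the optimal dimension-free errors $E_\mu$ for convex problems and $E_{\rm st}$ for stationarity, and that both are attained by moving the queries toward a center of the set. For affine objectives, the numbers $A_m(X)$ describe the attainable accuracy on each individual body. We do not have such a set-by-set characterization for non-affine objectives.
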